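\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}{Definition}
\numberwithin{equation}{section}

\def\des{\mathrm{des}}\def\exc{\mathrm{exc}}\def\M{\mathrm{M}}\def\V{\mathrm{V}}
\def\da{\mathrm{da}}\def\dd{\mathrm{dd}}\def\cyc{\mathrm{cyc}}
\def\lmi{\mathrm{lmi}}\def\rmi{\mathrm{rmi}}\def\lma{\mathrm{lma}}\def\rma{\mathrm{rma}}
\def\inv{\mathrm{inv}}\def\maj{\mathrm{maj}}\def\ai{\mathrm{ai}}
\def\S{\mathfrak{S}}\def\E{\mathcal{E}}\def\U{\mathcal{U}}
\def\Q{\mathbb{Q}}\def\C{\mathbb{C}}\def\Z{\mathbb{Z}}
\def\a{\alpha}\def\b{\beta}

\begin{document}

\title[Equations for Stirling-Euler-Mahonian triples]{Which Stirling-Euler-Mahonian triples satisfy an algebraic $q$-difference equation?}
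\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 2024, Dong, Lin and Pan found a product formula counting permutations by records, descent statistics and inversions. They proposed a study of $45$ triples, each formed from one of five Stirling statistics, one of $\des,\exc,\M$ and one of $\inv,\maj,\ai$. We prove that the Eulerian generating function (with denominators $[n]_q!$ and generic parameters) satisfies an algebraic $q$-difference equation for exactly $15$ of these triples. For the other $30$, it cannot be built from $q$-exponentials by algebraic operations, $q$-integrals and Gessel's $q$-compositional formula. At $q=1$, exactly five of the $15$ underlying pairs have a differentially transcendental exponential generating function. Hence no context-free grammar on finitely many letters generates any of these five distributions.
\end{abstract}

\maketitle

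\section{Introduction}

Dong, Lin and Pan~\cite{DLP} used Gessel's $q$-compositional formula~\cite{Ge} to add the inversion number to the Stirling-Eulerian formulas of Carlitz and Scoville~\cite{CS} and of Ji~\cite{Ji}. They ended with a list of $45$ triples of statistics to be investigated. Our aim is to determine how far into this list formulas of their kind can reach. We begin with the statistics.

Let $\sigma=\sigma_1\cdots\sigma_n\in\S_n$, with $\sigma_0=\sigma_{n+1}=0$ unless another boundary condition is named. We write $\lmi$, $\rmi$, $\lma$, $\rma$ for the numbers of left-to-right minima, right-to-left minima, left-to-right maxima and right-to-left maxima, and $\cyc$ for the number of cycles. The statistics $\des$ and $\exc$ count the $i\in[n-1]$ with $\sigma_i>\sigma_{i+1}$ and with $\sigma_i>i$, respectively, and $\M$ counts the {\em peaks}, that is, the $i\in[n]$ with $\sigma_{i-1}<\sigma_i>\sigma_{i+1}$. Valleys, double ascents and double descents are counted by $\V$, $\da$ and $\dd$. As usual, $\inv$ is the number of inversions and $\maj$ is the sum of the descents. Following Shareshian and Wachs~\cite{SW}, an inversion $(i,j)$ is {\em admissible} if $\sigma_j<\sigma_{j+1}$ or if $\sigma_k<\sigma_j$ for some $i<k<j$. The number of admissible inversions is $\ai$.

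The list in~\cite{DLP} consists of the triples
\begin{equation}\label{list}
(\mathsf s,\mathsf e,\mathsf m)\in\{\lmi,\rmi,\lma,\rma,\cyc\}\times\{\des,\exc,\M\}\times\{\inv,\maj,\ai\}.
\end{equation}
With indeterminates $\a,x,q$, the {\em Eulerian generating function} of such a triple is
$$
\Phi_{\mathsf s,\mathsf e,\mathsf m}(t):=\sum_{n\geq0}\sum_{\sigma\in\S_n}\a^{\mathsf s(\sigma)}x^{\mathsf e(\sigma)}q^{\mathsf m(\sigma)}\frac{t^n}{[n]_q!},
$$
where $[n]_q=1+q+\cdots+q^{n-1}$ and $[n]_q!=[1]_q\cdots[n]_q$. Its value at $q=1$ is denoted by $\Phi_{\mathsf s,\mathsf e}$.

Let $\exp_q(t)=\sum_n t^n/[n]_q!$. For $\a=1$, Stanley~\cite{St} treated $(\des,\inv)$ and Shareshian and Wachs~\cite{SW} treated $(\exc,\maj)$. The respective answers are
$$
\frac{(1-x)\exp_q((1-x)t)}{1-x\exp_q((1-x)t)}\qquad\text{and}\qquad\frac{(1-xq)\exp_q(t)}{\exp_q(xqt)-xq\exp_q(t)}.
$$
The main theorem of~\cite{DLP} covers $\{\lma,\rma\}\times\{\des,\M\}\times\{\inv\}$ by an infinite product of similar quotients. All these formulas belong to the following class.

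\begin{defi}
Let $K$ be a field of characteristic zero, and let $q\in K^*$ be either $1$ or not a root of unity. Define $\delta(t^n)=[n]_qt^{n-1}$. A series $f\in K[[t]]$ is {\bf\em $\delta$-algebraic} if
\begin{equation}\label{ade}
P(t,f,\delta f,\ldots,\delta^df)=0
\end{equation}
for some nonzero polynomial $P$ over $K$.
\end{defi}

For $q=1$ this says that $f$ is {\em differentially algebraic}. For $q\ne1$ it says that $t,f(t),f(qt),\ldots,f(q^dt)$ are algebraically dependent for some $d$. The class contains $\exp_q$ and all basic hypergeometric series. It is closed under algebraic operations, rescaling of $t$ and $q$-integration. It is also closed under the products $\prod_{k\ge0}g(q^kt)$ and Gessel's $q$-composition $\exp_q[g]$, since these satisfy first-order equations over $g$. Our main result is the following classification.

\begin{thm}\label{main}
For a triple in~\eqref{list}, the series $\Phi_{\mathsf s,\mathsf e,\mathsf m}$ is $\delta$-algebraic over $\Q(\a,x,q)$ if and only if the triple is one of the following fifteen:
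\begin{enumerate}
\item[(i)] the eight in $\{\lmi,\rmi,\lma,\rma\}\times\{\des,\M\}\times\{\inv\}$;
\item[(ii)] the six in $\{\lmi,\rmi,\lma\}\times\{\des,\M\}\times\{\ai\}$;
\item[(iii)] $(\rmi,\exc,\maj)$.
\end{enumerate}
\end{thm}

In half of the thirty negative cases, the obstruction is already present at $q=1$.

\begin{thm}\label{pairs}
Among the fifteen pairs $(\mathsf s,\mathsf e)$ in~\eqref{list}, the series $\Phi_{\mathsf s,\mathsf e}$ fails to be differentially algebraic over $\Q(\a,x)$ exactly for
\begin{equation}\label{five}
(\cyc,\des),\quad(\cyc,\M),\quad(\lma,\exc),\quad(\lmi,\exc),\quad(\rma,\exc).
\end{equation}
\end{thm}

This also limits the method of Ji~\cite{Ji}. A {\em context-free grammar} in the sense of Chen~\cite{Chen} is a derivation $D$ of a ring of Laurent polynomials. It generates a sequence of polynomials if, up to a shift of index, they arise from $D^n(w)$, for a fixed $w$, by a fixed specialization of the letters.

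\begin{cor}\label{gram}
No context-free grammar on finitely many letters generates the distribution of a pair in~\eqref{five}. Moreover, for such a pair, $\Phi_{\mathsf s,\mathsf e,\mathsf m}$ is not $\delta$-algebraic for any integer-valued statistic $\mathsf m$.
\end{cor}

The work around~\cite{DLP} that we know of is in the positive direction. Xu and Zeng~\cite{XZ1,XZ2} obtained other $q$-analogs of the Stirling-Eulerian polynomials through a mixed major index and through continued fractions. Han, Ji and Xiong~\cite{HJX} developed $q$-derivative grammars, and Butler~\cite{But} proved equidistributions of such triples. Our negative results adapt ideas of Hurwitz~\cite{Hu} and Ostrowski~\cite{Os} and use a theorem of Sibuya and Sperber~\cite{SS}. The device of linearizing a supposed equation was recently applied to permutation classes in~\cite{PA}.

Section~\ref{Sec:2} gives equations for the fifteen triples, and Section~\ref{Sec:3} proves Theorem~\ref{pairs}. Section~\ref{Sec:4} excludes thirteen further triples. The last two, which contain $(\rma,\ai)$, are excluded in Section~\ref{Sec:5}. Throughout, $(z;q)_n=\prod_{i=0}^{n-1}(1-zq^i)$ and $(q)_n=(q;q)_n$. Replacing $[n]_q!$ by $(q)_n$ only rescales $t$.

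\section{Closure properties and equations for the fifteen triples}\label{Sec:2}

\subsection{Closure properties}
The following standard facts will often be used without mention.

\begin{lem}\label{clos}
\begin{enumerate}
\item[(a)] The $\delta$-algebraic series are closed under sums, products, quotients, $\delta$ and $t\mapsto ct$. A series satisfying a nonzero equation~\eqref{ade} with $\delta$-algebraic coefficients is $\delta$-algebraic.
\item[(b)] Let $f\in A[[t]]$ be $\delta$-algebraic, where $A\subseteq K$ is a subring containing $q$. Then so is the image of $f$ under a homomorphism from $A$ to a field, with respect to the image of $q$.
\item[(c)] If $f=\sum_kf_kz^k\in K[z][[t]]$ is $\delta$-algebraic over $K(z)$, then every $f_k$ is $\delta$-algebraic.
\end{enumerate}
\end{lem}

\begin{proof}
Differentiating or shifting an equation of least order shows that $f$ is $\delta$-algebraic if and only if $K(t,f,\delta f,\ldots)$ has finite transcendence degree. This gives (a). Equation~\eqref{ade} is a linear dependence among finitely many monomials, so it amounts to the vanishing of the maximal minors of their coefficient matrix. This gives (b), and shows that enlarging $K$ changes nothing. For (c), set $z=0$ and repeat with $(f-f_0)/z$.
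\end{proof}

\subsection{Records with descents or peaks}
Give $\sigma$ the weight $u_1^{\V}u_2^{\M}u_3^{\da}u_4^{\dd}$. Since $\des=\V+\dd$, this weight covers both $\des$ and $\M$.

We recall the modified Foata--Strehl action~\cite{FS,LZ}. A letter that is a double ascent or a double descent {\em hops} by moving across the maximal run of larger letters adjacent to it. Hops are commuting involutions, and each orbit contains exactly one permutation $\bar\sigma$ without double descents. The inversions that are not admissible are exactly those between a double descent and a letter of its run. Hence
\begin{equation}\label{hop}
\ai(\sigma)=\inv(\bar\sigma),
\end{equation}
as Lin and Zeng~\cite{LZ} observed for the symmetric version of $\ai$. The relative order of two letters changes only when the smaller one hops. So whether a letter is a left-to-right or right-to-left maximum is affected by its own hop only.

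\begin{prop}\label{pos1}
The triples in {\rm(i)} and {\rm(ii)} have $\delta$-algebraic generating functions.
\end{prop}

\begin{proof}
Let $T_{\a,\b}$ be the Eulerian generating function of nonempty permutations with the additional weight $\a^{\lmi}\b^{\rmi}q^{\mathsf m}$. Splitting a permutation at its least letter gives
$$
\delta T_{\a,\b}=\a\b\big(u_2+u_3T_{1,\b}(t)+u_4T_{\a,1}(q^{\epsilon}t)+u_1T_{\a,1}(qt)T_{1,\b}(t)\big),
$$
where $\epsilon=1$ for $\mathsf m=\inv$ and $\epsilon=0$ for $\mathsf m=\ai$. Thus $T_{1,1}$, then $T_{\a,1}$ and $T_{1,\b}$, and finally $T_{\a,\b}$ are $\delta$-algebraic.

Next let $Y$ be defined with the additional weight $\a^{\lma}\b^{\rma}q^{\inv}$, except that a double ascent which is a left-to-right maximum weighs $a$ instead of $\a u_3$. As in~\cite{DLP}, splitting at the greatest letter gives
\begin{align*}
\delta Y&=\a\b u_2L(t)R(qt),&\delta B&=u_1+u_3B(t)+u_4B(qt)+u_2B(t)B(qt),\\
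\delta L&=\big(a+\a u_2B(qt)\big)L(t),&\delta R&=\b\big(u_4+u_2B(t)\big)R(qt).
\end{align*}
Here $L$ has boundary condition $(0,\infty)$ and marks only left-to-right maxima, $R$ has boundary condition $(\infty,0)$ and marks only right-to-left maxima, and $B$ counts nonempty permutations with boundary condition $(\infty,\infty)$ and no marks. So $Y$ is $\delta$-algebraic, and $a=\a u_3$ completes (i). By summing over orbits and using~\eqref{hop}, the series for $\a^{\lma}q^{\ai}$ is obtained from $Y$ on replacing $(u_3,u_4,a,\b)$ by $(u_3+u_4,0,\a u_3+u_4,1)$. This completes (ii).
\end{proof}

\subsection{The triple $(\rmi,\exc,\maj)$}
Let
$$
Q(t):=\sum_{n\ge0}\sum_{\sigma\in\S_n}\a^{\rmi(\sigma)}x^{\exc(\sigma)}q^{\maj(\sigma)-\exc(\sigma)}\frac{t^n}{(q)_n}.
$$
Replacing $(t,x)$ by $((1-q)t,qx)$ turns $Q$ into $\Phi_{\rmi,\exc,\maj}$.

\begin{prop}\label{pos2}
There is a power series $U$ such that
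$$
U(t)=\frac{U(qt)+xt}{1-(1+x)t-tU(qt)},\qquad Q(qt)=\Big(1-\a t\,\frac{1+U(qt)}{1-xt}\Big)Q(t).
$$
In particular, $Q$ is $\delta$-algebraic.
\end{prop}

\begin{proof}
A sequence $s_1\geq\cdots\geq s_n\geq0$ cuts $[n]$ into {\em blocks} on which it is constant. By~\cite[(2.2) and (2.3)]{SW}, $Q$ counts the pairs $(\sigma,s)$, with weight $\a^{\rmi}x^{\exc}\prod_i tq^{s_i}$, in which every block carries an increasing run of excedances followed by an increasing run of non-excedances. Call the excedance positions {\em barred}. Now allow any number of barred fixed points to be inserted at the start of each (possibly empty) block, each with a factor $x$ and no factor $\a$. This changes $Q(t)$ into $Q(t)/(xt;q)_\infty$.

In the resulting objects, every block carries an increasing barred run followed by an increasing unbarred run. The only further conditions are that no barred position has its value in an earlier block, and no unbarred position has its value in a later block. An unbarred position receives $\a$ when its value is smaller than those of all later unbarred positions. We may drop the requirement that a barred run of length $b$ be increasing, provided we divide by $b!$.

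Read the blocks from left to right, in the manner of~\cite{FZ}. At any stage some number $h$ of barred positions are waiting for values, and $h$ values already passed are unused. Let $\Psi(h)$ be the total weight of these partial objects. Suppose that $\Psi(h)=NU^h/h!$, as holds initially with $N=1$ and $U=0$.

Add a block with $b$ barred and $m$ unbarred positions, each of weight $t$, leading to the state $h'$. First $h+b-h'$ of its values are given to waiting barred positions, in $\binom{b+m}{h+b-h'}(h+b)!/h'!$ ways. Then the unbarred positions take $m$ of the $h'+m$ unused values, with a factor $\a$ for each one lying below all those left over. This choice has weight $w_m=[z^m](1-\a z)^{-1}(1-z)^{-h'}$. Put $G=(U+xt)/(1-xt)$ and $Z=t(1+G)$. The new weights $\Psi'$ satisfy
\begin{align*}
\frac{h'!\,\Psi'(h')}{N}&=\sum_mw_mt^m\sum_{h,b}\binom{h+b}{b}\binom{b+m}{h+b-h'}U^h(xt)^b\\
&=\sum_mw_mt^m\,[y^{h'}]\frac{(1+1/y)^m}{1-Uy-xt(1+y)}\\
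&=\frac{G^{h'}}{1-xt}\sum_mw_mZ^m=\frac{1}{(1-xt)(1-\a Z)}\Big(\frac{G}{1-Z}\Big)^{h'}.
\end{align*}
So the form of $\Psi$ persists. Apply this to the blocks of weights $tq^r,\ldots,tq,t$, and let $r\to\infty$ in the $q$-adic topology. The last block gives both equations, since $\Psi(0)$ tends to $Q(t)/(xt;q)_\infty$.
\end{proof}

\section{A lemma of Ostrowski type and proof of Theorem~\ref{pairs}}\label{Sec:3}

\subsection{A lemma of Ostrowski type}
Ostrowski~\cite{Os} showed that the exponents of a differentially algebraic Dirichlet series generate a finitely generated group. We need a version that allows complex exponents and exponents with a finite limit. The induction below resembles Kaplansky's treatment of pseudo-convergent sequences~\cite{Ka}. For an additive subgroup $\Gamma\subseteq\C$, let $\E(\Gamma)$ be the ring of finite sums $\sum_{\lambda\in\Gamma}c_\lambda e^{\lambda t}$.

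\begin{lem}\label{ost}
Let $\Gamma_1\subset\Gamma_2\subset\cdots$ be subgroups of $\C$, and let $\b_1>\b_2>\cdots$ be real numbers with $\b_N\in\Gamma_{N+1}\setminus\Gamma_N$. Let $y_0,\ldots,y_d$ be functions of a real variable $t$ such that, for every $N$ and $i$,
$$
y_i(t)=g_{i,N}(t)+\big(c_Nz_N^i+o(1)\big)e^{\b_Nt}\qquad(t\to+\infty),
$$
where $g_{i,N}\in\E(\Gamma_N)$, $c_N\neq0$, and the $z_N$ are distinct. Then no nonzero $P\in\E(\Gamma_1)[Y_0,\ldots,Y_d]$ satisfies $P(y_0,\ldots,y_d)=0$ for all large $t$. If all the $\Gamma_N$ are real, the same holds with $t$ restricted to the integers.
\end{lem}

\begin{proof}
Say that a function has {\em rate} $v$ and {\em leading part} $h$ if it equals $h+o(e^{vt})$, where $0\neq h\in\E(\bigcup\Gamma_N)$ and all exponents of $h$ have real part $v$. The mean value of $|he^{-vt}|^2$ is positive, so such a function is not $o(e^{vt})$. We prove by induction on the degree of $P\ne0$ that $P(y)$ has a rate $v(P)$, and that for all large $N$,
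\begin{equation}\label{rate}
v(P)\geq v(\partial_iP)+\b_N\quad\text{whenever }\partial_iP\neq0.
\end{equation}

Degree zero is clear. Otherwise let $v$ be the largest of the $v(\partial_iP)$. Let $h_i$ be the leading part of $\partial_iP(y)$ if its rate is $v$, and $h_i=0$ if not. By induction there is an $N_0$ with $v(\partial^\nu P)\le v-(|\nu|-1)\b_{N_0}$ for all nonzero derivatives of order $|\nu|\ge2$. For $N>N_0$, Taylor's formula at $y$ therefore gives
$$
P(y)=P(g_{0,N},\ldots,g_{d,N})+c_Ne^{\b_Nt}\sum_iz_N^ih_i+o\big(e^{(v+\b_N)t}\big).
$$
For large $N$, the sum $\sum_iz_N^ih_i$ is a nonzero element of $\E(\Gamma_N)$. The first term on the right has its exponents in $\Gamma_N$, and the second has its exponents in the disjoint set $\b_N+\Gamma_N$. Nothing cancels between them, so $P(y)$ has a rate, and it is at least $v+\b_N$.
\end{proof}

\subsection{The five pairs}
In this subsection $q=1$.

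\begin{prop}\label{cycdes}
Neither $\Phi_{\cyc,\des}$ nor $\Phi_{\cyc,\M}$ is differentially algebraic.
\end{prop}

\begin{proof}
For $n\geq2$, the number of $n$-cycles with one descent is $\frac1n\sum_{d\mid n}\mu(d)2^{n/d}$ by~\cite{GR}. The number with $\M=1$ is $\frac1{2n}\sum_{d\mid n,\,d\text{ odd}}\mu(d)2^{n/d}$, a result of Weiss and Rogers (see~\cite[Cor.~1.2]{Th}). Take the coefficient of $\a x$ and apply $t\,d/dt$. It then suffices to treat
$$
f(t)=\sum_d\mu(d)\sum_{m\geq1}\frac{2^mt^{md}}{(md)!}=\sum_d\mu(d)\Big(\frac1d\sum_{\omega^d=2}e^{\omega t}-1\Big),
$$
where $d$ runs over all positive integers or over the odd ones.

Let $p$ be the $N$-th odd prime, $\b_N=z_N=2^{1/p}$, and let $\Gamma_N$ be the splitting field of $\prod_{d<p}(z^d-2)$. Its degree divides $\prod_{d<p}d!$, so $\b_N\in\Gamma_{N+1}\setminus\Gamma_N$. The terms with $d<p$ lie in $\E(\Gamma_N)$. The terms with $d>p$ contribute at most $n2^{n/(p+1)}$ in absolute value to the coefficient of $t^n/n!$, so their sum and all its derivatives are $o(e^{\b_Nt})$. Lemma~\ref{ost} applies to $y_i=f^{(i)}$ with $c_N=-1/p$.
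\end{proof}

\begin{prop}\label{lmaexc}
The series $\Phi_{\lma,\exc}$ is not differentially algebraic.
\end{prop}

\begin{proof}
Let $0<x<1$ and $a_n=\sum_{\sigma\in\S_n}2^{\lma(\sigma)}x^{\exc(\sigma)}$. The first J-fraction for permutations of Sokal and Zeng~\cite[Sec.~2]{SZ} specializes to
$$
\sum_{n\ge0}a_nz^n=\cfrac1{1-b_0z-\cfrac{c_1z^2}{1-b_1z-\cfrac{c_2z^2}{1-\cdots}}},
$$
with $b_0=2$, and $b_n=(n+1)(1+x)$, $c_n=n(n+1)x$ for $n\geq1$. If $b_0$ were $1+x$, this would be the Meixner fraction for the measure with mass $p_k=(1-x)^2kx^{k-1}$ at $(1-x)k$, $k\geq1$. The actual $b_0$ is larger by $1-x$. Hence $a_n/(1-x)^n$ is the $n$-th moment of the spectral measure of the vector $v=(\sqrt{p_k})_k$ for the operator $\mathrm{diag}(1,2,\ldots)+vv^{\mathsf T}$. This measure has Stieltjes transform $S/(1-S)$, where
$$
S(z)=\sum_{k\geq1}\frac{p_k}{z-k}.
$$
It therefore has a mass $w_k>0$ at the unique root $\lambda_k$ of $S=1$ in $(k,k+1)$, for each $k\ge1$, and no other mass. Since $a_n\le(n+1)!$, at $\a=2$ we have
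$$
f(t):=\sum_{k\ge1}w_ke^{-\lambda_kt}=\Phi_{\lma,\exc}\big(-t/(1-x)\big)
$$
near $0$. Any differential equation for $f$ persists on $t\geq0$ by analyticity.

Each $\lambda_k$ is real analytic in $x$. For $k\ge3$ and $c>0$, we have $S(k+cx^{k-1})\to\frac1{k-1}+\frac kc$ as $x\to0$. Thus $\lambda_k-k\sim\frac{k(k-1)}{k-2}x^{k-1}$, and the functions $1,\lambda_3,\lambda_4,\ldots$ are linearly independent. Their values are then linearly independent over $\Q$ for all but countably many $x$. For such an $x$, infinitely many $\lambda_k$ lie outside the group generated by $\lambda_1,\ldots,\lambda_{k-1}$. Apply Lemma~\ref{ost} to $y_i=f^{(i)}$ along these $k$, with $\b_N=z_N=-\lambda_k$.
\end{proof}

The last two pairs need an arithmetic obstruction.

\begin{thm}[Sibuya and Sperber~\cite{SS}]\label{SiSp}
If $\sum_kc_kw^k\in\Q[[w]]$ is differentially algebraic and $p$ is a prime, then $|c_k|_p\le C^{k+1}$ for some constant $C$.
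\end{thm}

\begin{prop}\label{lmiexc}
We have $\Phi_{\lmi,\exc}=\Phi_{\rma,\exc}$, and this series is not differentially algebraic.
\end{prop}

\begin{proof}
The reflection $(i,j)\mapsto(n+1-j,n+1-i)$ of the graph of $\sigma$ preserves $\exc$ and exchanges $\lmi$ with $\rma$.

Let $\exc(\sigma)=m$. At most $m$ left-to-right minima lie above the diagonal, and at most one lies on it. Suppose that $r$ lie below it, the first at position $i$. They place $r$ values less than $i$ at positions $\geq i$, which forces $r$ excedances before $i$. Thus $\lmi(\sigma)\le2m+1$. Equality holds exactly when $\sigma_1>\cdots>\sigma_{m+1}=m+1$ and the values $m,\ldots,1$ follow in this order. Such a permutation is determined by its other entries, which form an arbitrary placement of $n-2m-1$ nonattacking rooks on the staircase $\{(i,j):m+2\le j\le i\le n\}$. These placements are counted by the Stirling number $S(n-m,m+1)$ of the second kind.

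Assume that $\Phi_{\lmi,\exc}$ is differentially algebraic. Put $\a=1/z$ and $x=yz^2$, multiply by $yz$, and set $z=0$. It follows that
$$
g=\sum_{k\geq1}y^kg_k(t),\qquad g_k(t)=\sum_{n\ge 2k-1}S(n-k+1,k)\frac{t^n}{n!},
$$
satisfies an equation $P(t,y;g,g',\ldots)=0$ over $\Q$, with $P$ not divisible by $y$. The $(k-1)$-st derivative of $g_k$ is $(e^t-1)^k/k!$. So $g_k$ is the sum of $e^{kt}/(k!\,k^{k-1})$, a linear combination of $e^t,\ldots,e^{(k-1)t}$, and a polynomial in $t$.

The substitution $w=ye^t$ embeds $\Q[t][[w,y]]$ in $\Q[[t,y]]$, and $d/dt$ acts on it as $\partial_t+w\partial_w$. The series $g$ lies in this ring, where its reduction modulo $y$ is
$$
h(w)=\sum_{k\geq1}\frac{w^k}{k!\,k^{k-1}}.
$$
Reduce the equation modulo $y$ and take a nonzero coefficient of a power of $t$ in $P(t,0;\cdot)$. This shows that $h$ is differentially algebraic. But when $k$ is a power of $2$, the $k$-th coefficient of $h$ has $2$-adic absolute value at least $k^{k-1}$, contrary to Theorem~\ref{SiSp}.
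\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{pairs}}]
Propositions~\ref{cycdes}, \ref{lmaexc} and~\ref{lmiexc} treat the pairs in~\eqref{five}. Nine of the others follow from Propositions~\ref{pos1} and~\ref{pos2} by setting $q=1$ in $\Phi_{\mathsf s,\mathsf e,\mathsf m}$. Finally, the exponential formula gives $\Phi_{\cyc,\exc}=\big((1-x)/(e^{(x-1)t}-x)\big)^\a$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{gram}}]
If a grammar has $r$ letters, then $w,Dw,\ldots,D^rw$ are algebraically dependent. The map $w\mapsto\sum_nD^n(w)t^n/n!$ is a ring homomorphism taking $D$ to $d/dt$, so its values are differentially algebraic. Both assertions now follow from Lemma~\ref{clos} and Theorem~\ref{pairs}.
\end{proof}

\section{Obstructions for the major index and for excedances}\label{Sec:4}

For two statistics $\mathsf a,\mathsf m$, call the pair $(\mathsf a,\mathsf m)$ {\em obstructed} if the Eulerian generating function with weight $x^{\mathsf a}q^{\mathsf m}$ is not $\delta$-algebraic. By Lemma~\ref{clos}(b), a triple containing an obstructed pair has no $\delta$-algebraic generating function.

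\subsection{The major index}

\begin{lem}\label{sing}
Let $q>0$ and $q\neq1$. Suppose that $f\in\C[[t]]$ is $\delta$-algebraic with radius of convergence $1$. Then $f(t)\sim c(1-t)^\gamma$ as $t\uparrow1$, for some $c\neq0$ and some rational $\gamma$.
\end{lem}

\begin{proof}
Dependence of $t,f(t),\ldots,f(q^dt)$ is unaffected by $q\mapsto1/q$, so let $q<1$. If $d$ is minimal, then $t,f(qt),\ldots,f(q^dt)$ are independent, and $f(t)$ is algebraic over the field they generate. This field consists of functions meromorphic near $t=1$, so Puiseux's theorem applies.
\end{proof}

\begin{prop}\label{majneg}
The pairs $(\des,\maj)$, $(\M,\maj)$ and $(\cyc,\maj)$ are obstructed.
\end{prop}

\begin{proof}
In each case we extract a series $f$ with nonnegative coefficients that violates Lemma~\ref{sing}. The symbol $\asymp$ means that the ratio stays between two positive constants, and $t\uparrow1$.

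Carlitz's identity~\cite{Ca} reads $\sum_{\sigma\in\S_n}x^{\des}q^{\maj}=(x;q)_{n+1}\sum_{k\ge0}[k+1]_q^nx^k$. At $q=1/3$ and $x=1/2$ it gives
$$
f(t)\asymp\sum_{k\geq0}\frac{2^{-k}}{1-t(1-3^{-k-1})}\asymp(1-t)^{\log_32-1},
$$
and this exponent is irrational.

There are $\binom{n-1}{j-1}$ permutations in $\S_n$ whose only peak is at position $j$, and each has major index $\binom n2-\binom j2$. Take the coefficient of $x$, put $q=2$, and replace $t$ by $2t$. Since $[n]_2!\asymp2^{\binom{n+1}2}$, we get
$$
f(t)\asymp\sum_{j\geq1}2^{-\binom j2}\Big(\frac t{1-t}\Big)^j.
$$
This is finite for $t<1$ and grows faster than every power of $1/(1-t)$.

By~\cite{GR}, the sum of $q^{\maj}/(q)_n$ over the $n$-cycles is $\frac1n\sum_{d\mid n}\mu(d)(1-q^d)^{-n/d}$. At $q=1/2$, the coefficient of $xt^n$ in the Eulerian generating function is therefore $1/n+O(3^{-n/2})$. So the coefficient $f$ of $x$ satisfies $f(t)\sim-\log(1-t)$.
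\end{proof}

\subsection{Excedances with inversions or admissible inversions}
Let $\mathsf m\in\{\inv,\ai\}$, and let $a_{n,k}$ be the sum of $q^{\mathsf m(\sigma)}$ over the $\sigma\in\S_n$ with $k$ excedances. Let $K$ be the algebraic closure of $\Q(q)$.

\begin{lem}\label{roots}
For each $k$ and all large $n$, we have $a_{n,k}=\sum_{\lambda\in\Lambda_k}c_{k,\lambda}(n)\lambda^n$, with $\Lambda_k\subset K^*$ finite and with nonzero polynomials $c_{k,\lambda}$. The union of the $\Lambda_k$ meets infinitely many cosets of $q^{\Z}$.
\end{lem}

\begin{proof}
Join $i$ to $\sigma_i$ by an upper arc if $\sigma_i>i$, and by a lower arc if $\sigma_i<i$. Each gap between consecutive positions is crossed by at most $k$ upper arcs and equally many lower arcs. Encode $\sigma$ by the word whose $p$-th letter records which kinds of arcs open at $p$, and which of the open arcs, numbered in order of opening, close there. This encoding is injective and uses a finite alphabet. The code words form a regular language, and a finite automaton can test whether $\sigma_i=j$ for two marked positions $i,j$. By B\"uchi's theorem~\cite{Bu} that the regular languages are those definable in monadic second-order logic, every first-order condition in $<$ and $\sigma$ is regular.

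Charge an inversion $(i,j)$ to $p=\min(j,\sigma_i)$. Either $i<p=j\le\sigma_i$, or $\sigma_j<p=\sigma_i<j$. In both cases the inversion is determined by $p$ and an arc crossing the gap before $p$, so $p$ receives at most $2k$ charges. That exactly $c$ inversions, or exactly $c$ admissible inversions, are charged to $p$ is a first-order condition. Hence the code words remain a regular language when each letter is annotated with its number $c$. A deterministic automaton for this language gives a transfer matrix over $\Z[q]$. This proves the first assertion, with every $\lambda$ integral over $\Q[q]$.

Extend $q\mapsto1$ to a homomorphism $\varphi$ from the integral closure of $\Q[q]$ in $K$ to $\C$. The Eulerian numbers $\varphi(a_{n,k})$ satisfy a linear recurrence in $n$ whose characteristic roots are the $\varphi(\lambda)$, $\lambda\in\Lambda_k$. They are asymptotic to $(k+1)^n$, so $\varphi(\lambda)=k+1$ for some $\lambda\in\Lambda_k$. Roots with different images under $\varphi$ lie in different cosets.
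\end{proof}

In the rest of the paper we write $\theta=t\,d/dt$ and
\begin{equation}\label{El}
E(t):=\sum_{n\geq0}\frac{t^n}{(q)_n}=\frac1{(t;q)_\infty},\qquad\ell(t):=\frac{\theta E}{E}=\sum_{k\geq0}\frac{tq^k}{1-tq^k}.
\end{equation}
Then $E(qt)=(1-t)E(t)$ and $\ell(t)-\ell(qt)=t/(1-t)$. Let $\U\subset K((t))$ be the $K(t)$-algebra generated by all $\theta^j\ell(\lambda t)$ with $j\ge0$ and $\lambda\in K^*$. Fix a set $\Lambda$ of representatives of $K^*/q^{\Z}$.

\begin{lem}\label{indep}
The series $E(\lambda t)$, $\lambda\in\Lambda$, are algebraically independent over $\U$.
\end{lem}

\begin{proof}
Consider $K(t)$-spaces with the semilinear action of $t\mapsto qt$. Let $X$ be a monomial in the $E(\lambda t)$. Each generator $u$ of $\U$ satisfies $u(qt)-u(t)\in K(t)$. Filtering by degree in the generators, we see that $\U X$ is a union of finite-dimensional stable spaces whose composition factors are all isomorphic to $K(t)X$.

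An isomorphism $K(t)X\cong K(t)X'$, with $X/X'=\prod E(\lambda t)^{n_\lambda}$, gives $\prod(1-\lambda t)^{n_\lambda}=r(qt)/r(t)$ for some $r\in K(t)^*$. The orders of the right side along the orbit $\lambda^{-1}q^{\Z}$ sum to zero, so every $n_\lambda$ is zero. By the Jordan--H\"older theorem, the sum of the spaces $\U X$ is direct.
\end{proof}

\begin{prop}\label{excneg}
The pairs $(\exc,\inv)$ and $(\exc,\ai)$ are obstructed.
\end{prop}

\begin{proof}
Let $f=\sum_kf_kx^k$ with $f_k=\sum_na_{n,k}t^n/(q)_n$. By Lemma~\ref{roots}, $f_k$ differs by a polynomial from $\sum_{\lambda\in\Lambda_k}c_{k,\lambda}(\theta)E(\lambda t)$. Collecting cosets, we write this as a finite sum $\sum_{\lambda\in\Lambda}g_{k,\lambda}$ with $g_{k,\lambda}\in\U E(\lambda t)$. Here $g_{k,\lambda}\neq0$ exactly when the coset of $\lambda$ meets $\Lambda_k$.

Suppose that $P(f(t),\ldots,f(q^dt))=0$, where $P\ne0$ has coefficients in $K[t,x]$ and least total degree. Then the $\partial_iP(f)$ are not all zero. Let $x^v$ be the highest power of $x$ dividing all of them, and put $b_i=[x^v]\partial_iP(f)$. For $k>v$, expand $P$ about $f_{<k}=\sum_{j<k}f_jx^j$ and take the coefficient of $x^{k+v}$. This gives
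$$
\sum_{i=0}^db_i(t)f_k(q^it)=-[x^{k+v}]P\big(f_{<k}(t),\ldots,f_{<k}(q^dt)\big).
$$
The $b_i$ and the right side are polynomials in $t$ and the shifts of $f_0,\ldots,f_{k-1}$. So if $\lambda$ first occurs in $f_k$, Lemma~\ref{indep} yields $\sum_ib_i(t)g_{k,\lambda}(q^it)=0$. This happens for infinitely many $\lambda$, and the corresponding $g_{k,\lambda}$ are linearly independent over $K$. But a nonzero linear $q$-difference equation of order at most $d$ has at most $d$ independent solutions in $K((t))$.
\end{proof}

\section{The pair $(\rma,\ai)$ and proof of Theorem~\ref{main}}\label{Sec:5}

We show that already the first moment
$$
\mathcal M(t):=\sum_{n\geq1}\sum_{\sigma\in\S_n}\rma(\sigma)\,q^{\ai(\sigma)}\frac{t^n}{(q)_n}
$$
is not $\delta$-algebraic. An equation for it would force a recurrence on certain residues, and Lemma~\ref{ost} rules that recurrence out. With the notation~\eqref{El}, put
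\begin{equation}\label{TLR}
T=\frac1{1-\ell},\quad L=ET,\quad R=\frac TE,\quad\phi(t)=\frac{T(t)}{L(qt)}=(qt;q)_\infty+\frac{t\,R(t)}{(1-t)^2}.
\end{equation}
The last equality follows from
\begin{equation}\label{Teq}
(1-t)\big(T(t)-T(qt)\big)=tT(t)T(qt).
\end{equation}
Write $R=\sum_aR_at^a$ and $\phi=\sum_b\phi_bt^b$.

\begin{lem}\label{moment}
We have $\mathcal M=LJ$, where
\begin{equation}\label{J}
J(t)=\sum_{a,b\geq0}R_a\phi_b\,q^{a(b+1)}\frac{(q)_a(q)_b}{(q)_{a+b+1}}\,t^{a+b+1}.
\end{equation}
\end{lem}

\begin{proof}
We first claim that $T$, $L$ and $R$ are the series $\sum2^{\da}q^{\inv}t^n/(q)_n$ over possibly empty permutations without double descents, under the boundary conditions $(0,0)$, $(0,\infty)$ and $(\infty,0)$. With $F=T-1$, splitting at the least letter characterizes those three series by their constant term $1$ and the equations
\begin{gather*}
T(t)-T(qt)=t\big(1+2F(t)+F(qt)F(t)\big),\\
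L(t)-L(qt)=t\big(2+F(qt)\big)L(t),\qquad R(t)-R(qt)=tR(qt)F(t).
\end{gather*}
For the functions in~\eqref{TLR}, each of these reduces to~\eqref{Teq}.

Now mark a letter $m$. By the discussion around~\eqref{hop}, it is a right-to-left maximum somewhere in the orbit of $\bar\sigma$ exactly when $\bar\sigma=A\,m\,B\,C$, where all letters of $B$ exceed $m$, all letters of $C$ are less than $m$, and $A$ does not end with a letter greater than $m$. The three words may be empty. In that case it is a right-to-left maximum in $2^r$ members of the orbit, where $r$ counts the double ascents of $\bar\sigma$ other than $m$.

Take variables with $vu=quv$. A word with $a$ letters less than $m$ and $b$ letters greater than $m$ gets the factor $q^{\inv}u^av^b/((q)_a(q)_b)$. Concatenation then corresponds to multiplication, and by the $q$-binomial theorem $L(u+v)$ counts all such words with boundary condition $(0,\infty)$. Removing the longest suffix of large letters shows that the words $A$ are counted by $L(u+v)L(v)^{-1}$. The letter $m$ forms inversions with the large letters of $A$ and with all letters of $C$. Hence
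$$
\mathcal M=I\big(L(u+qv)L(qv)^{-1}T(v)R(qu)\big),\qquad I(u^av^b):=\frac{(q)_a(q)_b}{(q)_{a+b+1}}t^{a+b+1},
$$
with $I$ extended linearly. The identity $(1-q^{a+1})+q^{a+1}(1-q^{b+1})=1-q^{a+b+2}$ gives $I((u+qv)X)=tI(X)$. So $\mathcal M=L(t)\,I(\phi(v)R(qu))$, which is the assertion.
\end{proof}

\begin{lem}\label{poles}
For $0<q<1$, the functions $R$ and $\phi$ are meromorphic on $\C$, and their poles are simple and lie at positive numbers $\rho_0<\rho_1<\cdots$. One can choose $q$ so that the $\rho_j$ are distinct modulo $q^{\Z}$ and generate a multiplicative group of infinite rank.
\end{lem}

\begin{proof}
By~\eqref{TLR}, the poles are the roots of $\ell=1$; note that $R$ has a double zero at $t=1$. These roots are real because $\operatorname{Im}\ell(t)$ has the sign of $\operatorname{Im}t$. On the real line, $\ell$ is negative for $t<0$ and has positive derivative away from its poles $q^{-j}$. So there is one simple root $\rho_0\in(0,1)$, and one simple root $\rho_j\in(q^{1-j},q^{-j})$ for each $j\geq1$.

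For $0<r<1$, we have $\ell(rq^{-j})\to-j+r/(1-r)$ as $q\to0$. Hence $q^j\rho_j\to r_j:=(j+1)/(j+2)$. Each $\rho_j$ is real analytic in $q$. So a relation $q^e\prod\rho_j^{n_j}=1$ with integer exponents holds for at most countably many $q$, unless $\prod r_j^{n_j}=1$. Choose $q$ outside all these countable sets. The $r_j$ are distinct and generate the group of positive rationals, which proves the lemma.
\end{proof}

\begin{prop}\label{rmaneg}
The pair $(\rma,\ai)$ is obstructed.
\end{prop}

\begin{proof}
Suppose not. Expanding in powers of $x-1$ shows that $\mathcal M$ is $\delta$-algebraic. So is $L$, and hence so is $J$. Fix $q$ as in Lemma~\ref{poles}.

We first locate the poles of $J$. The coefficients $R_a$ and $\phi_b$ grow at most exponentially, and $ab\geq N(a+b)/2$ when $a,b\geq N$. So the part of~\eqref{J} with $a,b\geq N$ is holomorphic in a disc whose radius tends to infinity with $N$. Expanding $1/(q^{b+1};q)_{a+1}$ or $1/(q^{a+1};q)_{b+1}$ by the $q$-binomial theorem, the terms with a fixed $a$, and those with a fixed $b$, sum respectively to
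$$
R_at^{a+1}\sum_{k\geq a}\frac{(q)_k\,q^k}{(q)_{k-a}}\phi(q^kt)\qquad\text{and}\qquad\phi_bt^{b+1}\sum_{k>b}\frac{(q)_{k-1}\,q^{k-1-b}}{(q)_{k-1-b}}R(q^kt).
$$
Thus $J$ is meromorphic on $\C$. Since the $\rho_j$ are distinct modulo $q^{\Z}$, for $\rho=\rho_j$ and $k\geq1$ we get from~\eqref{TLR} that
\begin{equation}\label{res}
\lim_{t\to\rho q^{-k}}\frac{J(t)}{R(q^kt)}=\frac{W_k(\rho)}{(1-\rho)^2},
\end{equation}
where
$$
W_k(\rho)=\rho\sum_{a=0}^k\frac{(q)_k\,q^k}{(q)_{k-a}}R_a\Big(\frac{\rho}{q^k}\Big)^{a+1}+(1-\rho)^2\sum_{b=0}^{k-1}\frac{(q)_{k-1}\,q^{k-1-b}}{(q)_{k-1-b}}\phi_b\Big(\frac{\rho}{q^k}\Big)^{b+1}.
$$
The polynomial $W_k$ does not depend on $j$. It has degree at most $k+2$, and
$$
[\rho^{k+2}]W_k=q^{-k^2}(q)_{k-1}\,\eta_k,\qquad\eta_k:=(1-q^k)R_k+\phi_{k-1}.
$$

Write the equation of $J$ as $P(t;J(t),J(t/q),\ldots,J(t/q^d))=0$. Let $H(t;Y_0,\ldots,Y_d)$ be the homogeneous part of $P$ of highest degree $D$ in the $Y_i$. Divide the equation by $R(q^kt)^D$ and use~\eqref{res}. This gives
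$$
H\big(\rho q^{-k};W_k(\rho),\ldots,W_{k+d}(\rho)\big)=0
$$
for every $\rho=\rho_j$, and hence identically in $\rho$. Let $H^*$ consist of the terms $t^eY_0^{\nu_0}\cdots Y_d^{\nu_d}$ of $H$ for which $e+\sum i\nu_i$ takes its largest value $w$. Take the coefficient of $\rho^{D(k+2)+w}$ and divide by $(q^{-k^2}(q)_{k-1})^D$. We obtain
\begin{equation}\label{rec}
H^*\Big(q^{-k};\big(q^{-2ki-i^2}(q^k;q)_i\,\eta_{k+i}\big)_{0\le i\le d}\Big)=0\qquad(k\geq1).
\end{equation}
This is a nonzero polynomial relation among $\eta_k,\ldots,\eta_{k+d}$ with coefficients in $\C[q^{\pm k}]$.

On the other hand,
$$
\sum_{k\geq1}\eta_kt^k=\Big(1+\frac{t^2}{(1-t)^2}\Big)R(t)-R(qt)+t\,(qt;q)_\infty
$$
is meromorphic. Its poles are simple and are exactly the $\rho_j$ and the $\rho_j/q$. List them as $\omega_1<\omega_2<\cdots$. There are nonzero constants $\kappa_i$ such that, for every $r$,
$$
\eta_k=\sum_{i\le r}\kappa_i\omega_i^{-k}+o(\omega_r^{-k})\qquad(k\to\infty).
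$$
By Lemma~\ref{poles}, infinitely many $\log\omega_r$ lie outside the group generated by $\log q$ and $\log\omega_1,\ldots,\log\omega_{r-1}$. Apply Lemma~\ref{ost} along these $r$ to the functions $y_i(k)=\eta_{k+i}$, with $\b_N=-\log\omega_r$ and $z_N=1/\omega_r$. It contradicts~\eqref{rec}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{main}}]
Propositions~\ref{pos1} and~\ref{pos2} treat the fifteen listed triples. Corollary~\ref{gram} excludes the fifteen that contain a pair from~\eqref{five}. Of the remaining fifteen, Proposition~\ref{majneg} excludes $(\cyc,\exc,\maj)$ and the eight in $\{\lmi,\rmi,\lma,\rma\}\times\{\des,\M\}\times\{\maj\}$. Proposition~\ref{excneg} excludes the four in $\{\rmi,\cyc\}\times\{\exc\}\times\{\inv,\ai\}$. Proposition~\ref{rmaneg} excludes $(\rma,\des,\ai)$ and $(\rma,\M,\ai)$.
\end{proof}

\section{Concluding remarks}

Theorem~\ref{main} concerns the normalization $t^n/[n]_q!$ used in~\cite{DLP}, with generic parameters. An excluded triple may still have a formula of another type, such as a continued fraction or an infinite sum like Carlitz's, and special values of the parameters may give $\delta$-algebraic series. For the pairs in~\eqref{five} the choice of $[n]_q!$ is immaterial: by Lemma~\ref{clos}(b), the conclusion holds for any denominators in $\Q[q]$ that reduce to $n!$ at $q=1$.

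Two questions are left open. The first is to determine, for each excluded triple, all values of $(\a,x)$ at which the series becomes $\delta$-algebraic. The second is to carry out the same classification for the ordinary generating functions.

\end{document}
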